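# The automatic choice of the quantile in least quantile of squares regression

Claude

*Autonomous unpublished manuscript*

**Abstract** A least quantile of squares line can be chosen by weighing the number of points in a strip against its width. We consider linear regression with bounded carriers in general position and independent, symmetric, unimodal errors. We prove that some rule of this kind recovers the portion of remote outliers and keeps a bounded bias, for all portions below 1/2, if and only if the error density is bounded away from zero on its support.

For normal errors we then analyse the minimum scale line of Carrizosa and Plastria. On clean data it converges only at the rate $(\log N)^{-1/2}$. With $K$ remote vertical outliers, $1\ll K\ll\sqrt N$, it rejects a number of observations of order $K^2$, and its error has exact order $K^{-2/3}\{\log(N/K^2)\}^{-1/2}$. Limit laws are obtained in both cases. When $K\gg\sqrt N$ and $K/N$ is bounded away from 1/2 from below, it asymptotically rejects half of the sample.

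*Keywords:* Least quantile of squares regression; Minimum scale line; Portion of outliers; Cube root asymptotics; Bessel process

## 1. Introduction

Let $(x_1,y_1),\dots,(x_N,y_N)$ be points of $\mathbb R^p\times\mathbb R$. For $\theta\in\mathbb R^p$, denote by $\rho_m(\theta)$ the $m$th smallest of the numbers $|y_i-x_i^T\theta|$. A minimizer of $\rho_m$ is a least quantile of squares, or minquantile, line; we say "line" whatever the value of $p$.

Taking $m\approx N/2$ gives the least median of squares (LMS) line of Rousseeuw (1984). The value of $m$ with the smallest maximum bias depends on the portion of outliers (Yohai and Zamar, 1993), which is seldom known.

Carrizosa and Plastria (1995) computed the planar minquantile lines for all $m$. They observed that any bi-criterion rule favouring a large $m$ and a small $\rho_m$ can be evaluated on this list. To choose the portion of outliers automatically, they proposed to minimize, up to a constant factor,

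$$S_m(\theta)=\frac{\rho_m(\theta)}{\Phi^{-1}((N+m)/2N)},\qquad N/2\le m<N, \tag{1}$$

and to reject the remaining $N-m$ points. Related criteria are used in computer vision (Stewart, 1995; Miller and Stewart, 1996). Three questions arise:

(a) Can any bi-criterion rule find the portion of outliers and remain robust?

(b) How many observations does (1) reject?

(c) How accurate is the line it selects?

The closest results known to us fix $m$ in advance. Kim and Pollard (1990) obtained the $N^{-1/3}$ limit law of the LMS line, and Grübel (1988) treated the length of the shortest interval. Knight (2017) gave Poisson limits for the Chebyshev line. Berenguer-Rico, Johansen and Nielsen (2019) studied uniform errors with a known number of outliers.

In this paper $m$ is chosen by the data. Section 3 answers (a). For normal errors and remote vertical outliers, Section 4 answers (b), and it answers (c) when there are $o(\sqrt N)$ outliers.

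## 2. Bi-criterion rules

Throughout, the *good* observations are independent copies of $(x,x^T\theta_0+\sigma e)$, where:

- The first coordinate of $x$ is 1, $\|x\|\le A$, and $P(x^Tv=0)=0$ for all $v\ne0$.
- The error $e$ is symmetric and independent of $x$, and $|e|$ has a nonincreasing density $f$.

Put $\Sigma=Exx^T$ and $H(r)=P(|e|>r)$. The quantile function $q$ of $|e|$ is convex, with $q(1)\le\infty$. The errors have a *sharp edge* if $f$ is bounded away from zero on its support, that is, if $q'(1-)<\infty$.

The vector $z=\operatorname{sign}(e)x$ is symmetric and independent of $|e|$, and $|e-x^T\theta|=\big||e|-z^T\theta\big|$. The *strip* $(\theta,r)$ is the set $\{|y-x^T\theta|\le r\}$. An *outlier at distance $d$* is any point with $\|x\|\le A$ and $|y-x^T\theta_0|\ge d$; it may depend on the good observations.

**Definition 1.** A *rule* is a sequence of real functions $J_N(m,r)$, $N/2\le m\le N$, nonincreasing in $m$ and strictly increasing in $r$. It selects a minimizer $(\hat m,\hat\theta)$ of $J_N(m,\rho_m(\theta))$. We write $\hat r=\rho_{\hat m}(\hat\theta)$ and $\hat k=N-\hat m$.

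Scale equivariance is not required. Criterion (1) is a rule if $m=N$ is given the same denominator as $m=N-1$, with ties resolved in favour of $N-1$.

**Definition 2.** Let $0\le\varepsilon<1/2$.

- A rule *finds* $\varepsilon$ if, for every $\sigma$, there is a sequence $d_N\to\infty$ such that $\hat k/N\to\varepsilon$ in probability whenever $\lfloor\varepsilon N\rfloor$ observations are outliers at distance $d_N$ and the others are good.
- A rule *resists* $\varepsilon$ if, for every $\sigma$, the supremum of $\|\hat\theta-\theta_0\|$ over all replacements of $\lfloor\varepsilon N\rfloor$ out of $N$ good observations by arbitrary points is bounded in probability.

In the proofs $\theta_0=0$ and, unless stated otherwise, $\sigma=1$. The letters $c,C$ denote positive constants.

We use the following inequality (Pollard, 1990, Section 7). Consider independent random points and a Vapnik–Chervonenkis (VC) class of subsets $D$ of a set $G$, and let $\#D$ be the number of points in $D$. Then, for $j\ge2$,

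$$E\sup_D|\#D-E\#D|^j\le C\,E(\#G)^{j/2}, \tag{2}$$

where $C$ depends only on $j$ and the VC dimension.

Given $n$ good observations, let $\nu(\theta,r)$ be the number of them outside the strip $(\theta,r)$, and put $\mu(r)=nH(r)$.

**Lemma 1.** *For every $T>0$,*

$$E\sup_{\theta,\ \mu(r)\le T}\{\mu(r)-\nu(\theta,r)\}_+\le C\sqrt T. \tag{3}$$

*Moreover, there is a random variable $M$, with $EM\le C$, such that for all $\theta$ and $r$*

$$\nu(\theta,r)\ge\mu(r)-M\sqrt T\max\{1,\mu(r)/T\}^{3/4}. \tag{4}$$

**Proof.** By symmetry and unimodality, $E\nu(\theta,r)\ge\mu(r)$. So (3) follows from (2) if $2T\ge n$.

Otherwise, define $r'$ by $\mu(r')=2T$, and count only the observations with $|e|>\max(r+z^T\theta,r')$. Given $|z^T\theta|=a$, this event has probability

$$\tfrac12\{H(r+a)+H(\max(r-a,r'))\}\ge H(r).$$

Indeed, if $r-a\le r'$ the second term is at least $2H(r)$, and if not we use the convexity of $H$ on $[0,\infty)$. Now apply (2) with $G=\{|e|>r'\}$.

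For (4), let $M_j\sqrt{2^jT}$ be the supremum in (3) at level $2^jT$, and take $M=2\sum_{j\ge0}2^{-j/4}M_j$. □

**Lemma 2.** (i) *For each $\beta>0$ there is $C$ such that, with probability tending to one, every strip containing $\beta n$ good observations satisfies $\|\theta\|\le C(1+r)$.*

(ii) *There is $\gamma>0$ such that $\nu(\theta,r)\ge\frac n8H(r-\gamma\|\theta\|)-O_P(1)$, uniformly in $\theta$ and $r$.*

**Proof.** By compactness, $\pi(\delta)=\sup_{\|v\|=1}P(|x^Tv|\le\delta)\to0$ as $\delta\to0$.

(i) Choose $b,\delta$ with $H(b)+\pi(\delta)<\beta$. By the uniform law of large numbers, each such strip with $\theta\neq0$ contains a point with $|e|\le b$ and $|x^T\theta|>\delta\|\theta\|$. Hence $\|\theta\|\le(r+b)/\delta$.

(ii) Take $\gamma$ with $\pi(2\gamma)\le1/2$, and a finite $(\gamma/A)$-net of the unit sphere. For the net point $v$ nearest to the direction of $\theta$,

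$$\nu(\theta,r)\ge\#\{i:z_i^Tv\le-2\gamma,\ |e_i|>a\},\qquad a=r-\gamma\|\theta\|.$$

This binomial count is monotone in $a$, with mean at least $nH(a)/4$. When its mean is an integer $j$, it is below $j/2$ with probability at most $e^{-j/8}$. Sum over large $j$ and over the net. □

## 3. Determination of the portion of outliers

**Theorem 1.** *In the model of Section 2, let $0<\varepsilon<1/2$.*

(i) *If the errors are unbounded, a rule that finds the portion 0 does not resist $\varepsilon$.*

(ii) *If the errors have no sharp edge, a rule that finds every portion in $(0,\varepsilon)$ does not resist $\varepsilon$.*

(iii) *If the errors have a sharp edge and $\lambda\ge 3q'(1-)/\{2q(1/4)\}$, the rule $J_N(m,r)=r/m^\lambda$ resists $\varepsilon$. With $K\le\varepsilon N$ outliers at any distance $d_N\to\infty$, it rejects all of them with probability tending to one, and*

$$\hat k=K+O_P(1),\qquad \hat\theta=\theta_0+O_P(1/N).$$

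*Hence a rule that finds and resists every portion below $1/2$ exists if and only if the errors have a sharp edge.*

**Proof.** Write $m(s)=N-\lfloor sN\rfloor$. We first show that, under the hypotheses of (i) or (ii), for all fixed $a,b>0$,

$$J_N(N,a)<J_N(m(\varepsilon),b)\quad\text{for large }N. \tag{5}$$

Suppose that the rule finds $s$. Let $\delta>0$ with $s+\delta<1/2$, and suppose $a/b<q(1)/q(1-\delta)$. Choose $\sigma$ with $a<\sigma q(1)$ and $b>\sigma q(1-\delta)$, and consider the samples in Definition 2.

If the selected strip contains an outlier, Lemma 2(i) gives $d_N\le C(1+\hat r)$. If it contains none, it misses only $o_P(N)$ good observations, and Lemma 1 gives $H(\hat r/\sigma)=o_P(1)$. In either case $\hat r>a$ with probability tending to one. With probability tending to one we also have $\hat m\le m((s-\delta)_+)$ and $\rho_{m(s+\delta)}(0)\le b$. Optimality and monotonicity therefore yield the deterministic inequality

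$$J_N\big(m((s-\delta)_+),a\big)<J_N\big(m(s+\delta),b\big)\quad\text{for large }N. \tag{6}$$

In case (i), $q(1)=\infty$, and (6) with $s=0$, $\delta=\varepsilon$ is (5).

In case (ii), put $\delta=\varepsilon/2j$ and chain (6) over $s=\delta,3\delta,\dots,(2j-1)\delta$. This gives (5) whenever $a/b<\{q(1)/q(1-\delta)\}^j$. Since $q'(1-)=\infty$, this bound is infinite or tends to infinity with $j$. So (5) holds.

Now fix $M_0$, put $b=q(1-\varepsilon/2)$, and take $d>AM_0+b$. In a good sample, replace the $\lfloor\varepsilon N\rfloor$ observations with largest $|e|$ by copies of the point $((1,0,\dots,0),2d)$. With probability tending to one, the line $y=d$ has $\rho_N\le d+b$. Compare it with any strip $(\theta,\rho_m(\theta))$ with $\|\theta\|\le M_0$.

- If the strip contains the new point, then $\rho_m(\theta)\ge2d-AM_0>d+b$.
- If it does not, then $m\le m(\varepsilon)$. The strip also contains at least $N/2$ original observations, so $\rho_m(\theta)\ge q(1/4)$ by Lemma 1.

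In both cases its value exceeds $J_N(N,d+b)$, in the second case by (5). Thus $\|\hat\theta\|>M_0$ with probability tending to one, which proves (i) and (ii).

For (iii), under either kind of contamination more than half of the points have $|y|\le q(1)$. Hence $\hat r\le2^\lambda q(1)$, and $\hat\theta$ is bounded by Lemma 2(i). This proves resistance, and shows that outliers at distance $d_N\to\infty$ are rejected.

Let $n=N-K$ and $j=n-\hat m\in[0,n/2]$. On $[1/4,1]$, the function $\log q$ is Lipschitz with constant $q'(1-)/q(1/4)$. Comparison with $(m,\theta)=(n,0)$ therefore gives

$$\hat r\le q(1)(1-j/n)^\lambda\le q(1)e^{-\lambda j/n}\le q(1-3j/2n).$$

By (4) with $T=1$,

$$j\ge\nu(\hat\theta,\hat r)\ge\tfrac34\mu(\hat r)-O_P(1)\ge\tfrac98j-O_P(1),$$

so $j=O_P(1)$. Lemma 2(ii) now gives $nH(q(1)-\gamma\|\hat\theta\|)=O_P(1)$. Since the edge is sharp, $\hat\theta=O_P(1/N)$. □

**Example.** For uniform errors one may take $\lambda=6$. For triangular, normal, Laplace or Student errors, no rule finds and resists all small portions.

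## 4. The minimum scale regression line

From now on $e$ is standard normal and the rule is (1), with minimum value $\hat S$. The limit laws involve the following objects.

- Let $\Gamma_1<\Gamma_2<\cdots$ be a unit Poisson process, marked by independent copies $z_i$ of $z$. Denote by $G_j(u)$ the $j$th smallest of the numbers $\Gamma_i\exp(z_i^Tu)$.
- Let $U(s)=B(s)+s$, $s\ge0$, with $B$ a standard Brownian motion. Its minimum $-\xi$ is attained at a time $\tau\in(0,\infty)$, and $\xi$ is exponential with mean $1/2$.
- Let $R(h)$ and $R(-h)$, $h\ge0$, be independent three-dimensional Bessel processes started at 0.
- Let $\mathcal W$ be a Gaussian white noise, independent of $R$, whose intensity is Lebesgue measure times the law of $z$.

Writing $P_z,E_z$ for integration over $z$ alone, define

$$Z(v,h)=\int\big[\mathbf 1\{w<h-z^Tv\}-P_z(w<h-z^Tv)\big]\,d\mathcal W(w,z),$$

$$X(v,h)=\tfrac12v^T\Sigma v+E_zR(h-z^Tv)+Z(v,h).$$

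**Theorem 2.** *Let the sample consist of $n=N-K$ good observations with normal errors, and $K$ outliers at distance $d_N$, where $d_N/\sqrt{\log N}\to\infty$ and $\limsup K/N<1/2$.*

(i) *If $K\ge0$ is fixed, then*

$$\big(\hat k,\ \sqrt{2\log N}\,(\hat\theta-\theta_0)/\sigma\big)\Rightarrow(k^*,u^*),$$

*where $(k^*,u^*)$ maximizes $G_{k-K+1}(u)/k$ over integers $k\ge\max(K,1)$ and $u\in\mathbb R^p$. Almost surely the maximizer is unique and $u^*\ne0$.*

(ii) *If $K\to\infty$ and $K/\sqrt N\to0$, then, with $l_N=2\log(N/K^2)$,*

$$\Big(\frac{\hat k}{K^2},\ \ Kl_N\Big(1-\frac{\hat S}\sigma\Big),\ \ K^{2/3}\sqrt{l_N}\,\frac{\hat\theta-\theta_0}\sigma\Big)\Rightarrow\Big(\frac1\tau,\ \xi,\ \tau^{1/3}V\Big).$$

*Here $V$ is independent of $(\tau,\xi)$ and is the $v$-coordinate of the minimizer of $X$. Almost surely the minimizer is unique and $V\ne0$.*

(iii) *If $K/\sqrt N\to\kappa\in(0,\infty)$, then $\hat m/N$ converges in law to the unique minimizer on $[1/2,1)$ of*

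$$\{\kappa\alpha+B^\circ(\alpha)\}\,q'(\alpha)/q(\alpha),$$

*where $B^\circ$ is a Brownian bridge.*

(iv) *If $K/\sqrt N\to\infty$, then $\hat m/N\to1/2$ in probability.*

The proof needs a change of variables and two lemmas.

Define $r(t)$ by $NH(r(t))=t$, so that the denominator in (1) is $r(N-m)$. Let $\chi=f/H$ be the hazard rate, and put

$$\ell(t)=-\log r(t),\qquad \omega(t)=r(t)\chi(r(t)).$$

The standard bounds $r<\chi(r)<r+1/r$ and $0<\chi'<1$ give

$$\ell'(t)=\frac1{t\omega(t)},\qquad -2<t\omega'(t)<-1, \tag{7}$$

and $\omega(t)\sim r(t)^2\sim2\log(N/t)$ as $N/t\to\infty$.

Comparison with $\theta=0$, $m=\lceil N/2\rceil$ shows that $\hat S=O_P(1)$, so $\hat r=O_P(\sqrt{\log N})$. By Lemma 2(i), with probability tending to one the selected strip contains no outlier. Write $\hat r=r(\hat t)$. Then $(\hat\theta,\hat t)$ minimizes

$$\Psi(\theta,t)=\ell(k(\theta,t))-\ell(t),\qquad k(\theta,t)=\max\{1,K+\nu(\theta,r(t))\},$$

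subject to $k(\theta,t)\le N/2$. Moreover, $\hat k=k(\hat\theta,\hat t)$ and $\log\hat S=\Psi(\hat\theta,\hat t)$.

Put $t_i=NH(|e_i|)$ and $\Pi(t)=\#\{i:t_i<t\}$. If $A\|\theta\|<r(t)$, the $i$th good observation lies outside the strip $(\theta,r(t))$ exactly when

$$t_i<t^{z_i},\qquad\text{where } t^z=NH(r(t)+z^T\theta). \tag{8}$$

In cases (i) and (ii), let $T=\max(1,K)^2$. For fixed $L$, the variable $\Pi(LT)$ is binomial, at total variation distance $O(T/N+K\sqrt T/N)=o(1)$ from a Poisson variable of mean $LT$. We may thus assume that on $[0,LT]$ the $t_i$ form a unit Poisson process, independent of their marks $z_i$.

**Lemma 3.** *In cases* (i) *and* (ii), *$P(\hat S<1)\to1$, and $\hat t/T$, $T/\hat t$ and $r(T)\|\hat\theta\|$ are bounded in probability.*

**Proof.** For fixed $K$, the Poisson path $K+\Pi(t)-t$ is unbounded below. For $K\to\infty$, the process $\{K+\Pi(Ts)-Ts\}/K$ tends to a Brownian motion started at 1. So, with probability close to one when $L$ is large, some $t\in[2T,LT]$ has $k(0,t)\le t-\sqrt T$. By (7),

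$$\log\hat S\le-\{L\sqrt T\,\omega(T)\}^{-1}. \tag{9}$$

Since $K+\mu(r(t))\ge t$, inequality (4) gives, for $t\ge T$,

$$k(\theta,t)\ge t\{1-MT^{-1/2}(t/T)^{-1/4}\}. \tag{10}$$

When $t/T$ is large the bracket exceeds $3/4$, so a feasible $t$ is at most $2N/3$. Then $\omega(t)\ge c$, and (7) yields

$$-\sqrt T\,\omega(T)\Psi(\theta,t)\le CM\{1+\log(t/T)\}(t/T)^{-1/4}.$$

With (9), this shows that $\hat t/T=O_P(1)$.

By (9) we also have $\hat t>\hat k\ge1$, which bounds $T/\hat t$ for fixed $K$. If $K\to\infty$, (3) shows that $k(\theta,t)>t$ for all $\theta$ and all $t\le T/L$, except with probability $O(L^{-1/2})$. Again $T/\hat t=O_P(1)$.

Finally, let $a=\min(\gamma\|\hat\theta\|,\hat r/2)$. Since $\chi(r)>r$, Lemma 2(ii) gives

$$\hat t>\nu(\hat\theta,\hat r)\ge\frac n{8N}\,\hat t\,e^{a\hat r/2}-O_P(1).$$

Hence $a\hat r=O_P(1)$. As $\hat r\sim r(T)\to\infty$, the last assertion follows. □

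**Lemma 4.** *Let $a_N$ be positive deterministic functions, equal to 1 outside a fixed compact subset of $(0,\infty)$, with $a_N\to1$ and $a_N'\to0$ uniformly. Let $a_NU$ attain its minimum $-\xi_N$ at $\tau_N$. For $\delta_N\downarrow0$, put*

$$Y_N(h)=\delta_N^{-1/2}\{(a_NU)(\tau_N+\delta_Nh)+\xi_N\}.$$

*Then $(\tau_N,\xi_N,Y_N)\Rightarrow(\tau,\xi,R)$, locally uniformly in $h$, with $R$ independent of $(\tau,\xi)$. Moreover, $Y_N(h)\ge\frac12|h|^{1/4}-O_P(1)$ uniformly while $\tau_N+\delta_Nh$ remains in a fixed bounded subset of $[0,\infty)$.*

**Proof.** Suppose first that $a_N=1$. By Williams (1974) and Rogers and Pitman (1981), $U(\tau+\cdot)+\xi$ is the norm of a three-dimensional Brownian motion with unit drift, and $U(\tau-\cdot)+\xi$ is an initial piece of an independent copy. Under the rescaling the drift disappears, and the rescaled motions become independent of any fixed random variable. This gives the convergence, as in Asmussen, Glynn and Pitman (1995).

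Without drift, the norm at time $s$ minus $s^{1/4}$ is almost surely bounded below (Dvoretzky and Erdős, 1951), and the motion is scale invariant. The lower bound follows, because the laws with and without drift are equivalent on bounded time intervals.

In general, let $\varphi_N(s)=\int_0^sa_N^2$. The process $(a_NU)\circ\varphi_N^{-1}$ has unit diffusion coefficient. Its drift at position $y$ is $1/a_N+a_N'y/a_N^3$. This equals 1 outside a bounded time interval, and $1+o(1)(1+|y|)$ inside it. By Girsanov's theorem, the relative entropy with respect to the law of $U$ tends to zero.

So, with probability tending to one, $a_NU=\tilde U\circ\varphi_N$ for a copy $\tilde U$ of $U$. Since $\varphi_N'\to1$ uniformly, the first case applies. □

**Proof of Theorem 2.** We use two standard facts. First, if random functions converge in law, locally uniformly, to a continuous limit, and their approximate minimizers are tight, then every joint limit point is a minimizer of the limit. Second, a continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one minimizer (Kim and Pollard, 1990, Lemma 2.6).

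*Case* (i). Put $u=\sqrt{2\log N}\,\theta$. Uniformly for bounded $u$ and $\log t$, we have $t^z=te^{-z^Tu}(1+o(1))$. By (8), the $j$th largest good absolute residual is therefore $r(t)$ with $t=G_j(u)(1+o_P(1))$. Hence, by (7),

$$2\log N\cdot\log S_{N-k}(\theta)\Rightarrow\log k-\log G_{k-K+1}(u),$$

locally uniformly in $(k,u)$. Lemma 3 supplies tightness, so only uniqueness and $u^*\neq0$ remain.

Let $(k,u)$ be a maximizer, put $g=G_{k-K+1}(u)$, and let $I=\{i:\Gamma_ie^{z_i^Tu}=g\}$. The origin lies in the convex hull of $\{z_i:i\in I\}$, since otherwise a small change of $u$ would increase $g$.

Almost surely, any $p$ of the $z_i$ are linearly independent. By Carathéodory's theorem, $\sum_{i\in I'}\lambda_iz_i=0$ for a set $I'\subset I$ of exactly $p+1$ indices, with positive weights of sum one determined by these $z_i$. Thus

$$\log(g/k)=\sum_{i\in I'}\lambda_i\log\Gamma_i-\log k.$$

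The $\Gamma_i$ have joint densities and are independent of the marks. So these values are almost surely distinct for distinct pairs $(I',k)$. The optimal pair determines $u$, and $u\ne0$ because the $\Gamma_i$ are distinct.

*Case* (ii). Here $T=K^2$. By Lemma 3, outside an event whose probability is small for large $L$, the optimum lies in

$$\mathcal R=\{T/L\le t\le LT,\ \|\theta\|\le L/r(T)\}.$$

We likewise discard the event $\tau\notin(1/L,L)$, and let $L\to\infty$ at the end. On $\mathcal R$, every $t^z$ belongs to $[T/L',L'T]$ for some $L'=L'(L)$.

*Step 1: linearization.* Let

$$\Lambda(\theta,t)=\ell'(t)\{k(\theta,t)-t\}.$$

The functions $\Lambda$ and $\Psi$ have the same sign. Where they are negative on $\mathcal R$, (3) gives $t-k(\theta,t)=O_P(K)$ uniformly. Since $|\ell''(t)|\le C\ell'(t)/t$, they differ there by $O_P(\ell'(T))$. Hence $(\hat\theta,\hat t)$ minimizes $\Lambda$ on $\mathcal R$ up to an error of this order.

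*Step 2: the criterion at $\theta=0$.* By Komlós, Major and Tusnády (1975), $\Pi(t)-t$ can be coupled with a Brownian motion on $[0,L'T]$ with uniform error $O_P(\log K)$. After scaling and time inversion, this reads

$$K+\Pi(t)-t=(t/K)\,U(T/t)+O_P(\log K).$$

The marks remain independent of $(\Pi,U)$.

Put $a_N(s)=\omega(T)/\omega(T/s)$ on $[1/L',L']$. By (7), it can be extended so as to satisfy Lemma 4. Define

$$t_0=\frac T{\tau_N},\qquad b(t)=t-\frac{\xi_N\,t\,\omega(t)}{K\omega(T)},\qquad D(t)=K+\Pi(t)-b(t).$$

Then

$$D(t)=\frac{t}{Ka_N(T/t)}\{(a_NU)(T/t)+\xi_N\}+O_P(\log K).$$

Let $R_N(h)=t_0^{-1/3}D(t_0+t_0^{2/3}h)$. With $\delta_N=K^{-2/3}$, we obtain $R_N(h)=\tau_N^{-2/3}Y_N(-\tau_N^{4/3}h)+o_P(1)$ locally uniformly. Lemma 4, with the scaling and symmetry of $R$, gives

$$(\tau_N,\xi_N,R_N)\Rightarrow(\tau,\xi,R),\qquad R_N(h)\ge c|h|^{1/4}-O_P(1). \tag{11}$$

Here $R$ is independent of $(\tau,\xi)$, and the bound holds whenever $t_0+t_0^{2/3}h\in[T/L',L'T]$.

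*Step 3: the local limit.* Introduce coordinates $(v,h)$, and numbers $h^z$, by

$$\theta=\frac{v}{t_0^{1/3}r(t_0)},\qquad t=t_0+t_0^{2/3}h,\qquad t^z=t_0+t_0^{2/3}h^z.$$

Then $|h^z-h|\le C\|v\|$ on $\mathcal R$, and $h^z=h-z^Tv+o(1)$ locally uniformly. Put $X_N(v,h)=t_0^{-1/3}\{k(\theta,t)-b(t)\}$. We have

$$\Lambda(\theta,t)=-\frac{\xi_N}{K\omega(T)}+\ell'(t)\,t_0^{1/3}X_N(v,h). \tag{12}$$

By (8), there is an exact decomposition

$$X_N(v,h)=E_zR_N(h^z)+t_0^{-1/3}\{E_zb(t^z)-b(t)\}+Z_N(v,h), \tag{13}$$

where

$$Z_N(v,h)=t_0^{-1/3}\sum_i\big[\mathbf 1\{t_i<t^{z_i}\}-P_z(t_i<t^z)\big].$$

The first term of (13) is controlled by (11).

For the second term, note that $t\omega(t)=Nrf(r)$ at $r=r(t)$. Consequently

$$\frac{d^2}{dr^2}\,b(NH(r))=t\omega(t)\Big\{1-\frac{\xi_N(r^2-3)}{K\omega(T)}\Big\}=tr^2(1+o_P(1)).$$

Since $Ez=0$, Taylor's formula shows that the second term tends to $\frac12v^T\Sigma v$ locally uniformly, and is at least $c\|v\|^2$ on $\mathcal R$.

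For the third term, condition on $(\Pi,U)$. By Step 2, the points $(t_i-t_0)/t_0^{2/3}$, each given mass $t_0^{-2/3}$, approximate Lebesgue measure uniformly over intervals of length at most one in the relevant range. The summands of $Z_N$ are independent centred indicators of half-spaces in $(|e|,z)$, scaled by $t_0^{-1/3}\to0$. Their summed covariances converge, locally uniformly, to those of $Z$.

The functional central limit theorem for VC triangular arrays (Pollard, 1990, Section 10) thus gives $Z_N\Rightarrow Z$ conditionally, with $Z$ continuous. Hence $X_N\Rightarrow X$, jointly with $(\tau_N,\xi_N)$, and $X$ is independent of $(\tau,\xi)$.

*Step 4: tightness.* For integers $j\ge1$ and $l$, only $O(jt_0^{2/3})$ summands of $Z_N$ can be nonzero on the box $\|v\|\le j$, $|h-l|\le1$. By (2), the conditional 32nd moment of $\sup|Z_N|$ on this box is at most $Cj^{16}$. Divide by $j^{32}(1+|l|)^2$ and sum over $j$ and $l$. This shows that, uniformly on $\mathcal R$,

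$$|Z_N(v,h)|\le O_P(1)(1+\|v\|)(1+|h|)^{1/16}.$$

With (11), (13) and the inequality $2ab\le\eta a^2+b^2/\eta$, we obtain

$$X_N(v,h)\ge c\|v\|^2+c|h|^{1/4}-O_P(1).$$

On the other hand, $X_N(0,0)=o_P(1)$. The ratio $\ell'(t)/\ell'(t_0)$ lies between positive constants on $\mathcal R$ and tends to 1 locally. By Step 1 and (12), the selected pair $(\hat v,\hat h)$ is therefore tight, and its limit points minimize $X$.

*Step 5: uniqueness.* Suppose that $Z(v,h)-Z(v',h')$ has variance zero. Then, for almost every $w$, the difference

$$\mathbf 1\{w<h-z^Tv\}-\mathbf 1\{w<h'-z^Tv'\}$$

is almost surely constant in $z$. Integrating over $w$ shows that $z^T(v-v')$ is constant, so $v=v'$. If $v\ne0$, then $z^Tv$ is not constant, which forces $h=h'$. Conditionally on $R$, the process $X$ thus has at most one minimizer in $\{v\ne0\}$.

As $X(0,h)=R(h)\ge0$, it remains to prove that $\inf X<0$. Fix $v\ne0$. The law of

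$$\delta^{-1/2}\{E_zR(-\delta z^Tv)+Z(\delta v,0)\}$$

does not depend on $\delta$ and is unbounded below. Hence the event $\{\liminf_{\delta\downarrow0}\delta^{-1/2}X(\delta v,0)\le-1\}$ has positive probability. It depends only on $R$ and $\mathcal W$ in arbitrarily small neighbourhoods of $w=0$. By the zero–one law, it has probability one.

Thus $\hat v\Rightarrow V\neq0$. We also have $\hat k/t_0\to1$ and $r(t_0)^2\sim\omega(T)\sim l_N$, while (12) gives $K\omega(T)\log\hat S=-\xi_N+o_P(1)$. Since $t_0=K^2/\tau_N$, assertion (ii) follows.

*Case* (iii). Let $r$ range over a compact subset of $(0,\infty)$. The difference $P(|e-x^T\theta|>r)-H(r)$ is nonnegative, and is bounded away from zero when $\theta$ is. So the minimizers of $\nu(\cdot,r)$ tend to 0 uniformly in $r$. Asymptotic equicontinuity of the empirical process then gives

$$\min_\theta\nu(\theta,r)=\nu(0,r)+o_P(\sqrt N)$$

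uniformly. For $\alpha=1-t/N$, we have $N\ell'(t)=q'(\alpha)/q(\alpha)$. By Donsker's theorem, $\sqrt N\min_\theta\Psi(\theta,t)$ converges, locally uniformly on $(0,1)$, to the process in the statement. The constraint $k\le N/2$ becomes $\alpha\ge1/2$.

For $t\le\delta N$, (3) gives $k(\theta,t)-t\ge K/2$, except with probability $O(\sqrt\delta)$. Then

$$\sqrt N\,\Psi(\theta,t)\ge(\kappa/3)\inf_{\alpha\ge1-2\delta}q'(\alpha)/q(\alpha),$$

which is arbitrarily large for small $\delta$. This proves tightness in $[1/2,1)$. The Gaussian limit has a unique minimizer, and $\hat m/N=1-\hat t/N+o_P(1)$.

*Case* (iv). Put $F=1-H$. By (2), there is $\zeta=O_P(N^{-1/2})$ such that every strip of half-width $r$ contains at most $nF(r)+\zeta N$ good observations, and the strip $(0,r)$ contains at least $nF(r)-\zeta N$. Define

$$a_\pm=\log\{(1\pm2\zeta)N/n\},\quad \hat y=\log(\hat m/N),\quad y_1=\log(\lceil N/2\rceil/N),$$

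and $g(y)=\log q(e^y)$. Comparison with $(m,\theta)=(\lceil N/2\rceil,0)$ gives

$$g(\hat y+a_-)-g(\hat y)\le\log\hat S\le g(y_1+a_+)-g(y_1).$$

The right side equals $g(y_1+a_-)-g(y_1)+O_P(N^{-1/2})$. The function $g$ is strictly convex, because at $r=q(e^y)$

$$g'(y)=\frac{F(r)}{rf(r)}=\int_0^1e^{r^2(1-s^2)/2}\,ds.$$

So, for small fixed $\delta>0$, the event $\hat y\ge y_1+\delta$ implies $c(\delta)a_-\le O_P(N^{-1/2})$, with $c(\delta)>0$. Since $\sqrt Na_-\to\infty$ in probability, this event has probability tending to zero. □

**Remark 1.** In cases (i) and (ii) the line converges more slowly than $N^{-1/3}$, the rate of LMS on clean data. Within these cases, more outliers give a better rate, because they move the selected quantile away from the extreme residuals.

**Remark 2.** By Theorem 2(i), rule (1) finds the portion 0 under normal errors. By Theorem 1(i), it therefore resists no positive portion. This is compatible with a high finite-sample breakdown point: Lemma 2(i) bounds the worst bias by $O_P(\sqrt{\log N})$, but there is no bound independent of $N$.

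## 5. Concluding remarks and extensions

In the model considered, a bi-criterion choice among minquantile lines can find and resist all portions of outliers below 1/2 exactly when the errors have a sharp edge. In that case, replacing the denominator of (1) by $m^\lambda$ loses only $O_P(1)$ good observations and gives the rate $1/N$. In the plane, this rule can be read directly from the output of the algorithm of Carrizosa and Plastria (1995).

The negative parts of Theorem 1 concern rules that select the line and the quantile by a single criterion in $m$ and $\rho_m$. They do not apply to two-stage procedures that start from a fixed robust line, such as that of Gervini and Yohai (2002).

We have not derived the limit law of the line in cases (iii) and (iv) of Theorem 2. That theorem also does not cover unbounded carriers or outliers of high leverage. These cases remain open.
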